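# Polynomial-Time Near-Optimal Design and Tracking of Multiple Description Quantizers for Any Fixed Dimension and Number of Descriptions

Claude

*Autonomous unpublished manuscript*

**Abstract**—A fixed-rate multiple description quantizer maps each source vector to $L$ symbols, a random subset of which reaches the decoder. We show that a quantizer whose squared error distortion on a given data set is within a factor $1+\epsilon$ of the optimum can be designed in deterministic polynomial time. The rates are part of the input, no extra rate is used, and the cells and the index assignment are unrestricted. The dimension $d$, the number $L$, the loss probabilities, and $\epsilon$ are fixed. The loss model must satisfy a condition that holds for independent erasures and for multiresolution coding. Under the same assumptions we obtain a polynomial-time zero-delay code for bounded individual sequences. Its distortion is within a factor $1+\epsilon$ of that of the best scheme that changes its quantizer $m$ times in $n$ steps, up to an additive term of order $((m+1)\log^3 n/n)^{2/(d+4)}$ at given rates.

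**Index Terms**—Approximation schemes, index assignment, individual sequences, multiple description quantization, multiresolution quantization, vector quantization.

## I. INTRODUCTION

A universal lossy code for individual sequences must perform almost as well as the best code in a reference class, with no probabilistic assumption on the source. The zero-delay problem was introduced by Linder and Lugosi [1] and extended to general finite classes by Weissman and Merhav [2]. Faster convergence rates were later obtained by György and Neu [4]. These general schemes run all reference codes in parallel, so an efficient implementation has to exploit the structure of the class.

György, Linder, and Lugosi [3] gave efficient schemes that track the best two-description or multiresolution scalar quantizer among those with interval cells. Such quantizers correspond to paths in a small graph. The restriction to interval cells can preclude optimality [6], however, and it excludes the main index assignments of Vaishampayan [5].

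The resulting loss can be large. Consider a uniform source on $[0,1]$ and two $M$-level descriptions, where $M=b^2$, each erased independently with probability $M^{-2}$. Interval side cells allow at most $2M-1$ central cells, so the distortion is at least of order $M^{-2}$. Dividing $[0,1]$ into $b$ parts and indexing the subintervals of each part by a $b\times b$ array gives distortion $O(M^{-3})$.

The obstacle to removing the restriction is already present in offline design. Descent algorithms [5], [7] find only local optima. The exact algorithms of Muresan and Effros [8] and of Dumitrescu and Wu [9] require interval cells. Unrestricted cells are allowed in the exact scalar algorithms of Effros [10] and in the approximation algorithms of Effros and Schulman [11], but their running times are polynomial only when the rates are regarded as constants.

With one description, the design problem is $k$-means clustering. It is NP-hard in the plane [12] and hard to approximate within some constant factor in unbounded dimension [13]. In fixed dimension it has polynomial-time approximation schemes [14]–[16].

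In this paper we obtain such a scheme for any fixed number of descriptions, in any fixed dimension. It applies to every fixed loss model satisfying condition (A) below, and in particular to independent erasures. We then use it to track the best unrestricted quantizer within a factor $1+\epsilon$.

The new difficulty is the index assignment. A group of symbols whose code points are close together can lend its unused combinations to source points at each of logarithmically many larger scales. With three or more descriptions these combinations overlap in complicated ways, and a dynamic program that lists them has superpolynomially many states. We record them instead in a hash table with a constant number of bits per scale, as in Bloom filters [18] and color coding [19]. A collision may then disable a codeword, at unbounded cost. To prevent this, we show that every quantizer contains a subcode that is within a constant factor of it at every point and that, after relabeling, is a repetition code. The words of this subcode can be recognized and are exempted from hashing.

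We combine these ideas with the randomly shifted partitions of [17] and with the treatment of badly cut points by Cohen-Addad, Feldmann, and Saulpic [16]. The passage from offline approximation to online coding follows [20]–[22].

The rest of the paper is organized as follows. Section II states the results. Section III studies the structure of an optimal quantizer, and Section IV gives the design algorithm. Section V treats the tracking problem.

## II. PROBLEM FORMULATION AND MAIN RESULTS

Write $[k]=\{1,\dots,k\}$. Logarithms are to base two. Description $l\in[L]$ has an alphabet $[M_l]$ of *symbols*, and symbols of different descriptions are regarded as different. The encoder sends an *index vector* $i=(i_1,\dots,i_L)$. There are $N=M_1\cdots M_L$ index vectors.

With probability $w_S$, the decoder receives exactly the descriptions in $S\subseteq[L]$. We take the $w_S$ to be rational, put $\mathcal S=\{S\ne\emptyset:w_S>0\}$, and assume the following.

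**(A)** For each $l$ there is a set $P_l\in\mathcal S$ containing $l$ such that $P_l\subseteq S$ whenever $l\in S\in\mathcal S$.

Condition (A) holds for independent erasures with probabilities less than one. In that case $P_l$ consists of $l$ and the descriptions that are never lost. It also holds for multiresolution coding, with $P_l=[l]$.

A *word* is a pair $(S,i_S)$, where $S\in\mathcal S$ and $i_S=(i_l)_{l\in S}$. A quantizer $Q$ assigns a code point $g(S,i_S)\in\mathbb R^d$ to each word, and has one more code point $g_\emptyset$. The family $g(i)=(g(S,i_S))_{S\in\mathcal S}$ is the *codeword* of $i$. With optimal encoding, the expected distortion at $x$ is

$$D_Q(x)=w_\emptyset\|x-g_\emptyset\|^2+\min_i\sum_{S\in\mathcal S}w_S\|x-g(S,i_S)\|^2 .$$

Throughout, $C$ denotes a constant that depends only on $d$, the loss model $(w_S)$, and $\epsilon$. Its value may change from line to line.

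**Theorem 1:** Fix $d$, a loss model satisfying (A), and $\epsilon\in(0,1)$. There is a deterministic algorithm that, given $x_1,\dots,x_n\in\mathbb Q^d$ and $M_1,\dots,M_L$, finds a quantizer $\hat Q$ with

$$\sum_{t=1}^n D_{\hat Q}(x_t)\le(1+\epsilon)\min_Q\sum_{t=1}^n D_Q(x_t).$$

The minimum is over all quantizers with the same alphabets. The running time is polynomial in the length of the input.

*Remark:* By [12] and [13], one can neither take $\epsilon=0$ nor make $d$ part of the input, unless P = NP. The degree of our polynomial is large and depends on $d$, $(w_S)$, and $\epsilon$.

In the online problem, $x_1,\dots,x_n\in[0,1]^d$ is an arbitrary fixed sequence. At time $t$ the encoder chooses an index vector using $x_1,\dots,x_t$ and private randomization. The received sets are independent over time with distribution $(w_S)$, and there is no feedback. The decoder produces $\hat x_t$ from what it has received up to time $t$. Let

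$$D^*_{n,m}=\min\frac1n\sum_{t=1}^nD_{Q_t}(x_t),$$

where the minimum is over all sequences of quantizers that change at most $m$ times.

**Theorem 2:** Fix $d$, a loss model satisfying (A), and $\epsilon\in(0,1)$. For all $n\ge2$, $m\ge0$, and alphabets with $N\ge2$, there is a zero-delay scheme such that, for every sequence in $[0,1]^d$,

$$\mathbb E\,\frac1n\sum_{t=1}^n\|x_t-\hat x_t\|^2\le(1+\epsilon)D^*_{n,m}+C\left(\frac{(m+1)N\log^3n}{n}\right)^{2/(d+4)} .$$

The scheme can be implemented with $n^C$ arithmetic operations.

*Remark:* The bounds of [3] have the factor $1$ in place of $1+\epsilon$, but their reference class is restricted to scalar quantizers with interval cells.

## III. THE STRUCTURE OF A NEAR-OPTIMAL QUANTIZER

### A. Preliminaries

If $P_l=P_{l'}$, the two descriptions always arrive together, and we merge them. We may therefore assume that the sets $P_l$ are distinct. Call $l$ a *base description* if $P_l=\{l\}$, and call its symbols *base symbols*.

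Every $S\in\mathcal S$ contains a base description. Indeed, choose $l\in S$ with $|P_l|$ minimal. Each $l'\in P_l$ lies in $S$ and has $P_{l'}\subseteq P_l$, so $P_{l'}=P_l$ and $l'=l$.

At most $n$ symbols of each description are used, so we assume $M_l\le n$. The best $g_\emptyset$ is the sample mean, and we ignore the corresponding term in the design problem.

For families $y=(y_S)_{S\in\mathcal S}$ and $y'$, define

$$e(x,y)=\Big(\sum_{S\in\mathcal S}w_S\|x-y_S\|^2\Big)^{1/2},\qquad \Delta(y,y')=\max_{S\in\mathcal S}\|y_S-y'_S\|.$$

We identify a point with the constant family, and put $w=\min_{S\in\mathcal S}w_S$. Then

$$|e(x,y)-e(x',y')|\le\|x-x'\|+\Delta(y,y'),\qquad \sqrt w\,\Delta(x,y)\le e(x,y)\le\Delta(x,y).\tag{1}$$

Let $F(Q)=\sum_t\min_ie(x_t,g(i))^2$, and let $F^*$ be its minimum. Appendix A reduces Theorem 1 to the following statement.

**Proposition 1:** Let $K\ge2$ be a power of two, and let the samples lie in $G=[K]^d$. A quantizer $\hat Q$ with $F(\hat Q)\le(1+\epsilon)F^*+Cn$ can be found in time $(nK)^C$.

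We use one result on ordinary quantization, due to Jain and Vazirani [23]. Given $k$, a deterministic polynomial-time algorithm selects at most $k$ samples as centers so that the total squared distance of the samples to their nearest centers is at most $c_0$ times the minimum over all $k$-point sets. Here $c_0$ is an absolute constant.

In the analysis, $Q$ denotes an optimal quantizer with its code points rounded to $G$. Put $\rho(x)=\min_ie(x,g(i))$, and let $i(x)$ attain this minimum. By (1), $\rho$ is 1-Lipschitz. We also fix a small $\delta\in(0,1)$, with $1/\delta$ an integer, to be chosen at the end. The constants $C_1,C_2,C_3$ depend only on $d$ and $(w_S)$.

### B. Anchors

Fix $S_0\in\mathcal S$. The *location* of an index vector $i$ is $c(i)=g(S_0,i_{S_0})$, and its *radius* is $r(i)=\Delta(c(i),g(i))$. Go through the index vectors in order of nondecreasing radius. Declare $i$ an *anchor* if

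$$\|c(i)-c(a)\|>2r(i)+2r(a)\tag{2}$$

for every earlier anchor $a$. Let $\nu$ be the number of anchors, and put $R=\lceil33/\sqrt w\rceil$.

**Lemma 1:**

(a) Distinct anchors have no base symbol in common. In particular, $\nu\le M_l$ for every base description $l$.

(b) For every $x$ there is an anchor $a$ with $\Delta(x,g(a))\le R\rho(x)/3$.

(c) If an anchor $a'$ shares a base symbol with $i(x)$, then $\|x-c(a')\|\le R\rho(x)$.

*Proof:* Index vectors $i,i'$ that share a base symbol share a code point. Hence $\|c(i)-c(i')\|\le r(i)+r(i')$, and (a) follows from (2).

Let $i=i(x)$. By (1), $\|x-c(i)\|\le\rho(x)/\sqrt w$ and $r(i)\le2\rho(x)/\sqrt w$. By construction there is an anchor $a$, possibly $i$ itself, with $r(a)\le r(i)$ and $\|c(a)-c(i)\|\le4r(i)$. Thus $\Delta(x,g(a))\le11\rho(x)/\sqrt w$, which proves (b).

In (c) we have $\|c(a')-c(i)\|\le r(a')+r(i)$. If $a'\ne a$, then

$$2r(a')<\|c(a')-c(a)\|\le r(a')+5r(i).$$

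So $r(a')\le5r(i)$, and this also holds if $a'=a$. It follows that $\|x-c(a')\|\le13\rho(x)/\sqrt w$. ∎

Apply the algorithm of [23] with $k=\nu$, repeating points if necessary, to obtain *centers* $f_1,\dots,f_\nu\in G$. Let $f(t)$ be a center nearest to $x_t$, and put

$$\lambda_t=\max\{1,\lceil\|x_t-f(t)\|\rceil\},\qquad s_t=\rho(x_t)+\lambda_t .$$

The anchor locations form a $\nu$-point set, so Lemma 1(b) gives

$$\sum_ts_t^2\le C_1\Big(\sum_t\rho(x_t)^2+n\Big).\tag{3}$$

The next lemma adapts an exchange argument used in [16].

**Lemma 2:** The anchors can be numbered $a_1,\dots,a_\nu$ so that the following holds. For each $j$, let $y^j$ be either $g(a_j)$ or $f_j$. Then $\min_j\Delta(f,y^j)\le R\rho(f)$ for every center $f$.

*Proof:* Assign each anchor $a$ to a center nearest to $g(a)$ in the metric $\Delta$. If some anchor is assigned to $f_j$, let $a_j$ be the nearest such anchor. Number the remaining anchors arbitrarily.

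Given $f$, put $h=R\rho(f)/3$ and take an anchor $a$ with $\Delta(f,g(a))\le h$. If $a$ is assigned to $f_j$, then $\Delta(f_j,g(a))\le h$. Therefore $\|f-f_j\|\le2h$ and $\Delta(f_j,g(a_j))\le h$. Both choices of $y^j$ are thus within $3h$ of $f$. ∎

### C. A Random Hierarchical Partition

Let $\xi$ be uniform on $\{0,\dots,K-1\}^d$. The *root box* $[2K]^d-\xi$ contains $G$. Divide it recursively into $2^d$ equal *boxes*, down to single points. A box of side $\sigma$ has $\sigma^d$ lattice points.

For $z\in G$ and $r\ge1$, say that $(z,r)$ is *enclosed* if some box of side at most $4dr/\delta$ contains all points of $G$ within distance $r$ of $z$. Then

$$\mathbb P\{(z,r)\text{ is not enclosed}\}\le\delta.\tag{4}$$

Indeed, if $4dr/\delta\ge2K$, the root will do. Otherwise, take a power of two $\sigma\le K$ with $2dr/\delta<\sigma\le4dr/\delta$. In each coordinate the points in question span at most $2r$ unit gaps. Each gap separates boxes of side $\sigma$ with probability $1/\sigma$, and (4) follows.

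We make two changes that depend on $\xi$.

First, sample $t$ is *displaced* if $(x_t,\lambda_t)$ is not enclosed. Its *site* $z_t$ is $f(t)$ if it is displaced and $x_t$ otherwise. The sites can be computed from the data, $\nu$, and $\xi$.

Second, whenever $(f_j,R(\rho(f_j)+1))$ is not enclosed, we *move* the anchor $a_j$ by replacing the code points of all its words with $f_j$. Every word contains a base symbol, so by Lemma 1(a) this affects no other anchor. Denote the resulting quantizer by $Q'$ and its codewords by $g'(i)$.

We give each base symbol a *home* in $G$. If the symbol belongs to an anchor, its home is the location of that anchor in $Q'$. Otherwise, the home of symbol $i_l$ is its code point $g(\{l\},i_l)$.

A *request* for sample $t$ is a pair $(i,J)$, where $J$ is a box of side at most $8dRs_t/\delta$ that contains $z_t$, all components of $g'(i)$, and the homes of all base symbols of $i$.

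**Lemma 3:** Fix a sample $t$.

(a) For every $\xi$, it has a request $(a,J)$ in which $a$ is an anchor and $e(z_t,g'(a))\le(R+1)s_t$.

(b) With probability at least $1-(L+2)\delta$, it is not displaced and has a request $(i,J)$ with $e(x_t,g'(i))=\rho(x_t)$.

*Proof:* (a) Let $f(t)=f_j$. Some box $J_1$ of side at most $4d\lambda_t/\delta$ contains both $z_t$ and $f_j$. If $a_j$ was moved, take $(a_j,J_1)$.

Otherwise, Lemma 2 gives an anchor $a$ with $\Delta(f_j,g'(a))\le R\rho(f_j)\le Rs_t$. Since $(f_j,R(\rho(f_j)+1))$ is enclosed, a box $J_2$ of side at most $8dRs_t/\delta$ contains $f_j$ and all components of $g'(a)$. One of these components is the common home of the base symbols of $a$. The boxes $J_1$ and $J_2$ intersect, so they are nested, and we take the larger. The bound on $e$ follows from (1).

(b) Let $i=i(x_t)$. Exclude the events that the sample is displaced, that $(x_t,R(\rho(x_t)+1))$ is not enclosed, and that an anchor sharing a base symbol with $i$ is moved. There are at most $L$ such anchors, and they do not depend on $\xi$. By (4), the excluded events have total probability at most $(L+2)\delta$.

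Outside these events $g'(i)=g(i)$. By (1) and Lemma 1(c), the components of $g(i)$ and the homes of the base symbols of $i$ are within $R\rho(x_t)$ of $x_t$. The enclosing box therefore gives a request. ∎

## IV. THE DESIGN ALGORITHM

### A. Plans

Let $H$ be the least power of two with $H\ge24d^2R/\delta^2$. Put

$$T=2H^{d|\mathcal S|}+d^d|\mathcal S|,\qquad B=|\mathcal S|^2T\log(4K)/\delta .$$

Thus $H$ and $T$ are constants, and $2^B\le K^C$.

We use the universal hash family of Carter and Wegman [24]. It consists of polynomially many explicit maps from words to $[B]$. Under a uniformly chosen member, any two distinct words collide with probability at most $1/B$.

The algorithm tries every value of $\nu$, every shift $\xi$, and every hash function. For each choice it computes the centers and sites and solves the following problem.

Consider the $\nu$ index vectors whose base symbols all equal some $j\in[\nu]$ and whose other symbols all equal $1$. Their words are called *protected*. The *key* of a protected word is the word itself, and the key of any other word is its hash value. The *owner* of $(S,i_S)$ is its symbol in the first base description of $S$.

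A *plan* consists of the following data.

1. **Symbols.** Each box *holds* a set of base symbols. The root holds all of them, and the sets held by the children of a box partition the set it holds. In each base description, the set held by a box is a union of at most two intervals of integers.

2. **Entries.** At each box $J$, at most $T$ *entries* $(i,y)$ are created. Here $y\in J^{\mathcal S}$, and $J$ must hold all base symbols of $i$. The entry gives the value $y_S$ to the word $(S,i_S)$. If $J$ has side $\sigma$, the entry is *active* at $J$ and at its descendants of side at least $\sigma/H$. It *expires* at the descendants of side $\sigma/(2H)$, if there are any. Entries active at the same box must agree on their common words.

3. **Bans.** The set $\Phi(J)$ of banned keys is empty at the root. For a child $J'$ of $J$, start from $\Phi(J)$. For each entry expiring at $J'$, add the keys of those of its words whose values are at distance greater than $\operatorname{side}(J')$ from $J'$. Then delete the protected words whose owners are not held by $J'$. The result is $\Phi(J')$. We require that each $\Phi(J)$ contain at most $T$ protected words, and that no entry created at $J$ have a word with key in $\Phi(J)$.

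For a lattice point $z$, let

$$\beta(z)=\min\Big\lceil\max_{u\in J}e(u,y)+d\sigma/H\Big\rceil.\tag{5}$$

The minimum is over boxes $J\ni z$ and entries $(i,y)$ active at $J$, and $\sigma$ is the side of the box at which the entry was created. An empty minimum is infinite. The *charge* of sample $t$ is $(\beta(z_t)+\lambda_t)^2$ if it is displaced and $\beta(z_t)^2$ otherwise. The *cost* of the plan is the sum of the charges.

**Lemma 4:** A plan of minimum cost can be found in time $(nK)^C$. From any plan one can construct, within the same time bound, a quantizer $\hat Q$ for which $F(\hat Q)$ is at most the cost of the plan.

*Proof:* We use dynamic programming over the $O(K^d)$ boxes. The state on entering $J$ consists of:

- the symbols held by $J$;
- the inherited active entries, with the sides of the boxes where they were created;
- the set $\Phi(J)$;
- the minimum in (5) over the proper ancestors of $J$.

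There are at most $T\log H$ inherited entries. The set $\Phi(J)$ consists of a subset of $[B]$ and at most $T$ words. The last quantity is infinite or an integer of size $O(K)$. Hence there are at most $(nK)^C$ states.

The state determines which continuations inside $J$ are allowed, and what each of them charges the samples with sites in $J$. At $J$ there are polynomially many ways to create entries and divide the symbols. Each determines the states of the children, whose subproblems are then independent. This proves the first assertion.

For the second, fix a word. The boxes holding its owner form a path from the root to a leaf, and all entries using the word are created on this path. Let its code point in $\hat Q$ be the value given by the last such entry. Unused words get arbitrary code points. We claim that every entry $(i,y)$ created at a box of side $\sigma$ satisfies

$$\Delta(y,\hat g(i))\le d\sigma/H.\tag{6}$$

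Fix $S$, and follow the entries using $(S,i_S)$ down the path, starting from $(i,y)$. If all give the value $y_S$, there is nothing to prove. Otherwise, consider the first that gives a different value. Its predecessor gives the value $y_S$, so it cannot be active where the new entry is created. It must have expired at a box $J^*$ on the path, at or above that place, and $\operatorname{side}(J^*)\le\sigma/(2H)$.

A ban on the key of the word at $J^*$ would persist along the path and exclude the new entry. Thus $y_S$ is within $\operatorname{side}(J^*)$ of $J^*$. All later values of the word lie in $J^*$. The final value therefore differs from $y_S$ by at most $(1+\sqrt d)\sigma/(2H)\le d\sigma/H$, proving (6).

By (1), (5), and (6), $\min_ie(z,\hat g(i))\le\beta(z)$ for all $z$. Since $\|x_t-z_t\|\le\lambda_t$ for a displaced sample, each sample contributes at most its charge to $F(\hat Q)$. ∎

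### B. Existence of a Good Plan

**Lemma 5:** Let $\nu$ be the number of anchors of $Q$. For some shift and some hash function there is a plan of cost at most

$$\sum_t(\rho(x_t)+1)^2+C_2\delta\sum_ts_t^2 .$$

*Proof:* We choose the shift and the hash function independently at random and construct a plan from $Q'$.

*Relabeling.* Suppose that we apply to $i_l$ a permutation of $[M_l]$ that depends only on the symbols in $P_l\setminus\{l\}$. By (A), this induces a bijection on the words of each $S\in\mathcal S$. If the code points are carried along, the set of codewords is unchanged.

Order the lattice points of the root depth first, so that every box is a contiguous range. In every base description, give the anchors the labels $1,\dots,\nu$ in the order of their locations in $Q'$, breaking ties in the same way. Give the remaining symbols the labels $\nu+1,\dots,M_l$ in the order of their homes.

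If $l$ is not a base description, then $P_l\setminus\{l\}$ contains one. By Lemma 1(a), distinct anchors differ on $P_l\setminus\{l\}$. We can therefore give every anchor the label $1$ in description $l$.

The protected words are now exactly the words of the anchors. Let each box hold the base symbols whose homes it contains. This satisfies rule 1.

*Entries.* For each sample, fix a request as in Lemma 3(a). When the event in Lemma 3(b) occurs, also fix a request of that second kind.

Two requests $(i,J)$ and $(i',J)$ of the same kind are equivalent if, for each $S$, the $S$-components of $g'(i)$ and $g'(i')$ lie in the same box of side $\max\{1,\operatorname{side}(J)/H\}$. Choose one representative from each class. There are at most $2H^{d|\mathcal S|}\le T$ representatives at each box. None of these choices depends on the hash function.

Let $W(J)$ be the set of unprotected words that belong to representatives at proper ancestors of $J$ and whose code points in $Q'$ lie outside $J$. Then $|W(J)|\le|\mathcal S|T\log(4K)$. A representative at $J$ is *blocked* if one of its words has the same key as a member of $W(J)$.

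The code points of a representative at $J$ lie in $J$, so none of its words is in $W(J)$. Given the shift, it is therefore blocked with probability at most $|\mathcal S||W(J)|/B\le\delta$. An anchor is never blocked, because all its words are protected.

For each unblocked representative $(i,J)$, create the entry $(i,g'(i))$ at $J$. All values come from $Q'$, so rule 2 holds.

*Bans.* Every key in $\Phi(J)$ comes from a word whose code point is at distance greater than $\operatorname{side}(J)$ from $J$. If the word is unprotected, it belongs to $W(J)$, and no unblocked representative at $J$ uses its key. If it is protected, no entry created at $J$ uses it, since such entries have all their code points in $J$.

A protected word in $\Phi(J)$ has its owner held by $J$. It thus belongs to an anchor located in $J$ whose radius in $Q'$ exceeds $\operatorname{side}(J)$. Such an anchor was not moved. By (2), the locations of any two such anchors are more than $4\operatorname{side}(J)$ apart. Since $J$ is covered by $d^d$ sets of diameter at most $\operatorname{side}(J)$, the set $\Phi(J)$ contains at most $d^d|\mathcal S|\le T$ protected words. Hence rule 3 holds.

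*Cost.* Let $(i,J)$ be a request for sample $t$ whose representative is not blocked, and let $\sigma=\operatorname{side}(J)$. The codeword of the representative is within $\Delta$-distance $d\sigma/H$ of $g'(i)$. Its entry is active at the box of side $\max\{1,\sigma/H\}$ containing $z_t$, and this box has diameter at most $d\sigma/H$. By (1), (5), and the choice of $H$,

$$\beta(z_t)\le e(z_t,g'(i))+3d\sigma/H+1\le e(z_t,g'(i))+\delta s_t+1 .$$

The request of the first kind shows that the charge of sample $t$ is always at most $(R+4)^2s_t^2$. The request of the second kind shows that, with probability at least $1-(L+3)\delta$, the charge is at most

$$(\rho(x_t)+1+\delta s_t)^2\le(\rho(x_t)+1)^2+3\delta s_t^2 .$$

Thus the expected cost satisfies the stated bound with $C_2=3+(L+3)(R+4)^2$. Some shift and hash function therefore satisfy it as well. ∎

*Proof of Proposition 1:* The algorithm returns the quantizer of the cheapest plan over its polynomially many trials. Rounding the code points of the optimal quantizer changed each $e(x,g(i))$ by at most $\sqrt d$. Combining (3), Lemmas 4 and 5, and the inequality

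$$(u+v)^2\le(1+\delta)u^2+(1+1/\delta)v^2,\tag{7}$$

we obtain $F(\hat Q)\le(1+C_3\delta)F^*+C_3n/\delta$. Choose $\delta\le\epsilon/C_3$. ∎

## V. TRACKING THE BEST MULTIPLE DESCRIPTION QUANTIZER

As in [2] and [3], we divide time into blocks and describe a randomly chosen quantizer at the start of each block. To choose it, we use Theorem 1 as an oracle in the manner of [20]–[22]. We may assume $\epsilon\le1/2$. It suffices to consider quantizers with code points in $[0,1]^d$.

In this section $G=\{1/K,\dots,1\}^d$ for an integer $K\ge2$. For a quantizer $Q$, define $v_Q\in[0,1]^G$ by $v_Q(x)=D_Q(x)/d$. Rounding the source point or the code points to $G$ changes $\sqrt{D_Q}$ by at most $\sqrt d/K$. By (7), the distortion before or after rounding is at most $1+\epsilon$ times the other, plus $C/K^2$.

Given a probability vector $p$ on $G$, approximate it within $K^{-2}$ in $\ell_1$ by a sample of size $K^{d+2}$. Apply Theorem 1 to the sample, project the code points to the unit cube, and round them to $G$. For a suitable $\kappa=C/K^2$, this gives a quantizer $Q(p)$ such that

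$$\langle p,v_{Q(p)}\rangle\le\langle p,u\rangle\quad\text{for all }u\in U:=\{(1+\epsilon)^2v_Q+\kappa\mathbf 1:\ Q\text{ a quantizer}\}.\tag{8}$$

We take $K$ large enough that $\kappa\le1$. Then $U\subseteq[\kappa,5]^G$.

For positive vectors, define

$$\Psi(u,q)=\sum_{x\in G}\Big(u(x)\ln\frac{u(x)}{q(x)}-u(x)+q(x)\Big).$$

On $[\kappa,5]^G$ we have $0\le\Psi\le CK^d\log K$. Products of vectors below are coordinatewise. Since $\ln(1+a)\ge a-a^2$ for $|a|\le1/2$, every probability vector $p$ satisfies

$$\Psi(u,q(1+\theta p))-\Psi(u,q)\le\theta\langle p,q-u\rangle+\theta^2\langle p,u\rangle,\qquad|\theta|\le1/2.\tag{9}$$

The following lemma is proved in Appendix B.

**Lemma 6:** Given a positive vector $q$, one can compute with $(KN)^C$ operations a vector $q'\in[\kappa,5]^G$ and a distribution $\mu$ on quantizers with code points in $G$ such that

$$\mathbb E_{Q\sim\mu}v_Q\le q'+2\kappa\mathbf 1,\qquad \Psi(u,q')\le\Psi(u,q)\ \text{ for all }u\in U.$$

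*Proof of Theorem 2:* Put $\omega=(m+1)N\log^3n/n$ and $K=\lceil\omega^{-1/(d+4)}\rceil$. The theorem is trivial unless $\omega$ is below a small constant. We may thus assume $2\le K\le n$, $\kappa\le1$, and $N\le n$.

A quantizer with code points in $G$ is specified by $O(N\log K)$ bits. Send these bits on a description with $M_l\ge2$, repeating each $\lceil2w^{-1}\ln n\rceil$ times. This takes $\tau\le CN\log^2n$ steps. Each bit is lost with probability at most $n^{-2}$, so all transmitted bits are recovered with probability at least $1-1/n$.

Use blocks of length $b=\tau K^2$. Apply Lemma 6 to $\mathbf 1$ to obtain $(q_1,\mu_1)$. In block $j$, the encoder draws a quantizer from $\mu_j$, describes it in the first $\tau$ steps, and uses it in the remaining steps. The decoder outputs $0$ whenever it does not know the current quantizer.

Let $p_j$ be the empirical distribution of the rounded source points in block $j$. At the end of the block, apply Lemma 6 to $q_j(1-\epsilon p_j)$ to obtain $(q_{j+1},\mu_{j+1})$. By (9) with $\theta=-\epsilon$, every $u\in U$ satisfies

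$$\langle p_j,q_j\rangle\le(1+\epsilon)\langle p_j,u\rangle+\frac{\Psi(u,q_j)-\Psi(u,q_{j+1})}{\epsilon}.\tag{10}$$

The expected cumulative distortion in a complete block $j$ is at most

$$(1+\epsilon)db\langle p_j,q_j\rangle+Cb/K^2+d\tau+db/n .$$

An optimal reference sequence has at most $m+1$ constant segments. For each segment, sum (10) over the complete blocks it contains, taking for $u$ the vector associated with its quantizer. The terms in $\Psi$ telescope. At most $m+1$ blocks remain, and each costs at most $db$. Accounting once more for rounding, the expected normalized distortion is at most

$$(1+\epsilon)^5D^*_{n,m}+C\left(\frac1{K^2}+\frac1n+\frac{(m+1)bK^d\log K}{n}\right).$$

The second term is at most $C(K^{-2}+\omega K^{d+2})\le C\omega^{2/(d+4)}$. Replacing $\epsilon$ by $\epsilon/31$ gives the stated bound. There are at most $n$ applications of Lemma 6, and encoding a sample takes $O(N)$ operations, so the total is at most $n^C$. ∎

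## VI. CONCLUSION

For a fixed dimension and a fixed loss model satisfying (A), unrestricted multiple description quantizers can be designed within a factor $1+\epsilon$ of the optimum in polynomial time at all rates. They can also be tracked online within the same factor.

The algorithm is of theoretical interest only, and we do not know whether the degree of the polynomial can be made independent of $\epsilon$ or of the loss probabilities. Removing condition (A) would raise questions of a different kind. For example, let $\mathcal S$ consist of all pairs of descriptions, with $w_\emptyset=0$ and all alphabets of size $M$. Then $M^2$ distinct samples can be reproduced without error if and only if there exist $L-2$ mutually orthogonal Latin squares of order $M$.

## APPENDIX A

*Proof of Theorem 1:* Let $k$ be the smallest alphabet size of a base description, and let $V$ be the cost of the $k$ centers found by the algorithm of [23]. Sending the number of the nearest center in every base description shows that $F^*\le V$. Considering only the decoder of the smallest base description shows that $F^*\ge wV/c_0$. If $V=0$, the repetition code is optimal.

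Otherwise, scale the data by a power of two so that $An\le V\le4An$, where $A\ge d$ is a large constant. Round the samples to the integer lattice.

We regard a solution as an assignment of index vectors to samples, with each code point placed at the centroid of the samples using its word. Rounding changes the square root of the cost of any assignment by at most $\sqrt{dn}$. In particular, the rounded instance has optimal cost at most $9An$.

Let $\Gamma$ be the least integer with $w\Gamma^2/2>18An+Cn$, where $C$ is the constant of Proposition 1. In each coordinate, shorten to $\Gamma$ every gap between consecutive sample values that exceeds $\Gamma$.

If two samples on opposite sides of such a gap share a word, the cost is at least $w\Gamma^2/2$, both before and after shortening. If no such pair shares a word, the samples of each word undergo a common translation and the cost is unchanged. Hence the optimal cost is unchanged, and so is the cost of any assignment meeting the guarantee of Proposition 1.

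After a translation, the samples lie in $[K]^d$ for a power of two $K=O(n\Gamma)$. Apply Proposition 1 and use the resulting assignment on the scaled, unrounded data. Its cost $F$ satisfies

$$\sqrt F\le\Big((1+\epsilon)\big(\sqrt{F^*}+\sqrt{dn}\big)^2+Cn\Big)^{1/2}+\sqrt{dn}.$$

Since $F^*\ge wAn/c_0$ and $C$ does not depend on $A$, a sufficiently large $A$ gives $F\le(1+2\epsilon)F^*$. Undo the scaling, restore the optimal $g_\emptyset$, and replace $\epsilon$ by $\epsilon/2$. ∎

## APPENDIX B

*Proof of Lemma 6:* First clip each coordinate of $q$ to $[\kappa,5]$. This does not increase $\Psi(u,q)$ for any $u\in U$.

Run the exponential weights algorithm on the set $G$. When it proposes the distribution $p_j$, give it the gain vector $v_{Q(p_j)}-q\in[-5,1]^G$. By the standard regret bound [25], after $h=O(\kappa^{-2}\log|G|)$ rounds,

$$\max_{x\in G}\frac1h\sum_{j=1}^h\big(v_{Q(p_j)}(x)-q(x)\big)\le\frac1h\sum_{j=1}^h\langle p_j,v_{Q(p_j)}-q\rangle+\kappa .$$

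If every inner product on the right is at most $\kappa$, return $q$ and the uniform distribution on $Q(p_1),\dots,Q(p_h)$.

Otherwise, by (8), there is a $j$ such that $\langle p_j,u-q\rangle>\kappa$ for all $u\in U$. Replace $q$ by $q(1+\theta p_j)$ with $\theta=\kappa/10$, clip again, and restart. By (9), this decreases $\Psi(u,q)$ by at least $\theta\kappa-5\theta^2=\kappa^2/20$ for every $u\in U$. Since $0\le\Psi\le CK^d\log K$, there are only polynomially many restarts. ∎
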